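# Proximal Newton Methods for Projection onto a Polyhedron: Quadratic Convergence with Singular Hessians and a Dimension-Only Bound on the Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Shen, Zhang and Yang project a point $y\in\mathbb R^n$ onto $\{x\in\mathcal X: l\le Ax\le u\}$, where $\mathcal X$ is a box, by a dual proximal semismooth Newton method with duality-gap screening. They prove local quadratic convergence when all generalized Hessians at the solution are positive definite, which is impossible if $A$ has more rows than columns. We strengthen this result in two ways, assuming as they do that subproblems are solved exactly. First, we prove local quadratic convergence of their method under a weaker sign condition, which allows singular Hessians and nonisolated multipliers. It follows that, for every $A$ and $\mathcal X$ and almost every strictly feasible $(y,l,u)$, the method converges Q-quadratically from every starting point. Second, we give a proximal Newton method whose subproblem has two more variables and at most $3n+1$ additional linear inequalities. On every feasible instance it returns exact primal and dual solutions after $O(n^2\log 2n)$ subproblems, and after $O(n\log 2n)$ if no variable has two finite bounds. These counts have absolute constants and need no regularity assumption.

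**Keywords** Polyhedral projection · Proximal Newton method · Duality gap · Degeneracy · Finite termination

## 1 Introduction

We study the projection problem
$$\min\{P(x):=\tfrac12\|x-y\|^2 : x\in\Omega\},\qquad \Omega:=\{x\in\mathcal X: l\le Ax\le u\}. \tag{1.1}$$
Here $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$, the vectors $l\le u$ are finite, and $\mathcal X=\{x:\underline b\le x\le\bar b\}$ with $\underline b<\bar b$. Entries of $\underline b$ and $\bar b$ may be infinite. The finite ones are called *bounds*, and $n_2$ is the number of coordinates with two bounds. We assume $\Omega\ne\emptyset$ and write $x^*$ for the solution. The instance is *strictly feasible* if $l<Ax^0<u$ for some $x^0\in\mathcal X$.

### 1.1 The Dual Problem and Earlier Work

The dual of (1.1) is to minimize $D:=f+\psi$ over $\mathbb R^m$, where
$$f(\lambda):=\max_{x\in\mathcal X}\{\lambda^TAx-P(x)\},\qquad \psi(\lambda):=\max_{l\le\zeta\le u}\{-\lambda^T\zeta\}. \tag{1.2}$$
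Put $w(\lambda):=y+A^T\lambda$. The first maximum is attained at $x(\lambda):=\Pi_{\mathcal X}(w(\lambda))$, and $\nabla f(\lambda)=Ax(\lambda)$. The dual solution set $\Lambda$ is nonempty, and the optimal value is $D^*=-P(x^*)$. We often use the inequality
$$\psi(\lambda)+\lambda^TAx\ge0\quad\text{whenever } l\le Ax\le u. \tag{1.3}$$

Hager and Zhang [10] solve the dual by combining a first-order method with an active set method. Wang, Shen, Zhang and Yang [19] proposed PSNA-DGASS, a regularized proximal semismooth Newton algorithm that uses the duality gap to fix signs of multipliers. Their main theorem [19, Theorem 4.2] gives quadratic convergence from points near a solution at which all generalized Hessians are positive definite. These matrices have rank at most $n$. The theorem therefore says nothing when $m>n$, which is the case in most of their synthetic experiments.

Error bounds can replace positive definiteness when the smooth term has a continuous Hessian; see Yue, Zhou and So [20] and Lee and Wright [13]. The function $f$, however, is only piecewise quadratic. Ding, Feng and Li [5], extending Hu et al. [12], obtain global and locally superlinear convergence for degenerate projections. Their method moves each iterate to an extreme point of an auxiliary polyhedron before taking a Newton step. Deng [4] proves finite termination of a semismooth Newton method for polyhedrally regularized least squares under a rank condition. These rates and termination results are asymptotic.

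Explicit bounds for exact solution are known in other settings. Extensions of Tardos's method [18] to quadratic objectives, by Granot and Skorin-Kapov [8] and by Cui, Li and Miao [3], depend on the encoding length of the matrix. Megiddo and Tamir [15] obtain linear time for separable quadratic programs with a fixed number of rows. Strongly polynomial algorithms for linear programming have recently been announced (see [21] and its references); we do not use them.

### 1.2 Contributions

Our first result concerns PSNA-DGASS itself. Theorem 3.1 replaces positive definiteness by a sign condition (H) and contains [19, Theorem 4.2] as a special case. If the inactive rows span $\mathbb R^n$, then (H) is also necessary for one-step quadratic contraction on a neighborhood of the solution (Proposition 3.1). For every $A$ and $\mathcal X$ and almost every strictly feasible $(y,l,u)$, we obtain Q-quadratic convergence from every starting point (Theorem 3.2).

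Our second result covers every feasible instance and replaces the asymptotic rate by a count. Theorem 4.1 shows that a proximal Newton method with an enlarged subproblem finds $x^*$ and a point of $\Lambda$ after
$$O\big((n_2+1)\,n\log 2n\big)$$
subproblems. The bound does not depend on $m$ or on the numerical data, and no starting point is required.

The enlarged subproblem has $m+2$ variables and at most $3n+1$ linear inequalities. We count subproblems, not arithmetic operations. The count is informative when $n$ is much larger than $m$ (Remark 4.1). When $m\ge n$, the subproblem is about as large as (1.1), as is already true in [19], and the first result is the relevant one.

### 1.3 Outline

Section 2 proves the duality-gap estimates. Section 3 analyzes PSNA-DGASS, and Section 4 develops the finite method. Section 5 concludes. Throughout, $e_i$ is the $i$th unit vector, and $v_J$ agrees with $v$ on $J$ and is zero elsewhere.

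## 2 Duality Gap and the Bounds of the Box

### 2.1 The Dual Solution Set

Define
$$\pi(\lambda):=\psi(\lambda)+\lambda^TAx^*=\sum_{j=1}^m\max\big\{\lambda_j([Ax^*]_j-l_j),\ \lambda_j([Ax^*]_j-u_j)\big\}\ge0 \tag{2.1}$$
and the polyhedral cone $\mathcal Q:=\{\lambda:\pi(\lambda)=0\}$. Expanding $P(x^*)$ about $x(\lambda)$ gives
$$D(\lambda)-D^*=\pi(\lambda)+(w(\lambda)-x(\lambda))^T(x(\lambda)-x^*)+\tfrac12\|x(\lambda)-x^*\|^2. \tag{2.2}$$
All three terms are nonnegative, so $\Lambda=\{\lambda\in\mathcal Q:x(\lambda)=x^*\}$. In particular,
$$\|x(\lambda)-x^*\|\le\|A\|\operatorname{dist}(\lambda,\Lambda). \tag{2.3}$$

### 2.2 Safe Deletion of Bounds

The *slack* of a bound on coordinate $i$ is its distance from $x_i^*$. A *working box* is obtained from $\mathcal X$ by deleting some bounds of positive slack. For any box $\mathcal Y\supseteq\mathcal X$, define $\Omega_{\mathcal Y}$ and $D_{\mathcal Y}$ by replacing $\mathcal X$ with $\mathcal Y$ in (1.1) and (1.2).

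If $\mathcal Y$ is a working box, then $\Omega_{\mathcal Y}$ and $\Omega$ agree near $x^*$, so $x^*$ minimizes $P$ on $\Omega_{\mathcal Y}$. For $x\in\Omega_{\mathcal Y}$ put
$$\rho(x):=\sqrt{2(P(x)-P(x^*))},\qquad r(x,\lambda):=\sqrt{2(P(x)+D_{\mathcal Y}(\lambda))}.$$
The *gap test* at $(x,\lambda)$ deletes every bound whose distance from the corresponding coordinate of $x$ exceeds $r(x,\lambda)$. This is the rule of [7, 19], applied to the box instead of the rows.

**Lemma 2.1** *Let $\mathcal Y$ be a working box, $x\in\Omega_{\mathcal Y}$ and $r=r(x,\lambda)$. Then $\|x-x^*\|\le\rho(x)\le r$. The gap test yields a working box whose bounds all have slack at most $2r$. If $r=0$, then $x=x^*$ and $\lambda\in\Lambda$.*

*Proof* The two inequalities follow from strong convexity and weak duality. The claim about the test then follows from the triangle inequality. If $r=0$, then $x=x^*$ and $D(\lambda)\le D_{\mathcal Y}(\lambda)=D^*$. □

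### 2.3 A Level Set on Which $f$ Is Quadratic

Let $x^{(i)}$ solve (1.1) with the bounds on coordinate $i$ removed. Define
$$\delta:=\min\{|x^{(i)}_i-c| : 1\le i\le n,\ c\text{ is a bound on coordinate }i\},$$
with $\delta=\infty$ if there are no bounds.

**Lemma 2.2** *If $D(\lambda)-D^*<\delta^2/2$, then no $w_i(\lambda)$ equals a bound on coordinate $i$. Hence $f$ agrees with a single quadratic on this level set.*

*Proof* Suppose $w_i(\lambda)=c$ for such a bound. Let $\mathcal Y$ be the box with coordinate $i$ unrestricted. Then $x(\lambda)=\Pi_{\mathcal Y}(w(\lambda))$, so $x(\lambda)$ maximizes the 1-strongly concave function $\lambda^TAx-P(x)$ on $\mathcal Y$. By (1.3) and $P(x^{(i)})\le P(x^*)$,
$$D(\lambda)\ge\psi(\lambda)+\lambda^TAx^{(i)}-P(x^{(i)})+\tfrac12\|x(\lambda)-x^{(i)}\|^2\ge D^*+\tfrac12(c-x_i^{(i)})^2.$$
This proves the first claim. The second follows because the level set is convex. □

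The next argument is in the spirit of the isolation lemmas of smoothed analysis [1].

**Proposition 2.1** *For every $A$ and $\mathcal X$, we have $\delta>0$ for almost every feasible $(y,l,u)$.*

*Proof* Fix a bound $c$ on coordinate $i$. Adding $t(e_i,a_i,a_i)$ to $(y,l,u)$ adds $te_i$ to $x^{(i)}$. Thus the semialgebraic set of feasible data with $x_i^{(i)}=c$ meets each line in this direction at most once. It is a null set by Fubini's theorem, and there are finitely many bounds. □

## 3 PSNA-DGASS with Singular Hessians

### 3.1 The Method and the Sign Condition

At an iterate $\lambda\notin\Lambda$, PSNA-DGASS [19, Algorithm 2] solves
$$\min_d\big\{\nabla f(\lambda)^Td+\tfrac12d^THd+\psi(\lambda+d):\lambda+d\in\mathcal Q_{\mathcal C}\big\},\qquad H=AUA^T+\vartheta I. \tag{3.1}$$
The ingredients are as follows.

- $\mathcal Q_{\mathcal C}\supseteq\mathcal Q$ is the cone of sign restrictions found by screening. It starts as $\mathbb R^m$ and shrinks finitely often.
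- $U$ is diagonal. The entry $U_{ii}$ is $1$ if $w_i(\lambda)\in(\underline b_i,\bar b_i)$, is $0$ if $w_i(\lambda)\notin[\underline b_i,\bar b_i]$, and is any number in $[0,1]$ otherwise. The matrices $AUA^T$ are the generalized Hessians.
- $\vartheta=\min\{\varepsilon_0,\|\operatorname{Prox}(\lambda-\nabla f(\lambda))-\lambda\|\}>0$, where $\varepsilon_0\in(0,1)$ and $\operatorname{Prox}$ is the proximal map of $\psi$ restricted to $\mathcal Q_{\mathcal C}$.

The method backtracks from $\alpha=1$ until
$$D(\lambda+\alpha d)\le D_R-\xi\alpha\,d^THd. \tag{3.2}$$
Here $\xi\in(0,\frac12)$, and $D_R\ge D(\lambda)$ is a nonincreasing reference value.

If screening excludes the current iterate, we use the convention that the iterate is projected onto the new cone and the reference value is restarted. This happens finitely often and increases no distance to a point of $\Lambda$. By [19, Theorem 4.1], every accumulation point of the iterates lies in $\Lambda$.

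Fix $\lambda^*\in\Lambda$ and let $F^*:=\{i:\underline b_i<x_i^*<\bar b_i\}$. Let $K$ be the set of $i$ for which $w_i(\lambda^*)$ equals a bound on coordinate $i$. Put $\varsigma_i=1$ if this is the lower bound and $\varsigma_i=-1$ otherwise. For a set $E$ of coordinates, define
$$\Lambda_E:=\{\mu\in\mathcal Q: a_i^T(\mu-\lambda^*)=0\text{ for all }i\in E\}.$$
Our condition is
$$\varsigma_i\,a_i^T(\mu-\lambda^*)\le0\qquad\text{for all }\mu\in\Lambda_{F^*}\text{ and }i\in K. \tag{H}$$

**Remark 3.1** The hypothesis of [19, Theorem 4.2] says that the columns $a_i$, $i\in F^*$, span $\mathbb R^m$. Then $\Lambda=\Lambda_{F^*}=\{\lambda^*\}$ and (H) holds. The same is true under linear independence of the active constraints. Condition (H) also holds if $K=\emptyset$, which is the smooth situation studied in [13, 20].

None of these properties is required. Take $\mathcal X=\mathbb R^2_+$, $y=(0,-1)$ and two copies of the row $1\le x_1+x_2\le2$. Then $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. At every solution, (H) holds, every generalized Hessian is singular, and $f$ is not twice differentiable.

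### 3.2 Estimates for One Step

In this section $C$ denotes constants that depend only on the instance and on $\lambda^*$. The following lemma does not use (H).

**Lemma 3.1** *Let $\lambda\notin\Lambda$ be sufficiently close to $\lambda^*$, let $d$ solve (3.1), and put $\lambda^+=\lambda+d$. For every admissible $U$ and $\mathcal Q_{\mathcal C}$, we have $\lambda^+\in\mathcal Q$ and*
$$\vartheta+\|d\|\le C\operatorname{dist}(\lambda,\Lambda),\qquad D(\lambda)-D^*\ge\tfrac12d^THd,\qquad \|UA^T(\lambda^+-\lambda^*)\|\le C\vartheta\|d\|. \tag{3.3}$$

*Proof* Take $\lambda$ so close that, for each $i$, the closed segment from $w_i(\lambda^*)$ to $w_i(\lambda)$ contains no bound on coordinate $i$ other than possibly $w_i(\lambda^*)$. Let $E=\{i:U_{ii}>0\}\supseteq F^*$. If $w_i(\lambda)$ equals a bound, then $a_i^T(\lambda-\lambda^*)=0$. If $w_i(\lambda)\notin[\underline b_i,\bar b_i]$, then $x_i(\lambda)=x_i^*$. Together with (2.2), this gives
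$$x(\lambda)-x^*=UA^T(\lambda-\lambda^*)=(A^T(\lambda-\lambda^*))_E, \tag{3.4}$$
$$D(\lambda)-D^*=\pi(\lambda)+\tfrac12\|x(\lambda)-x^*\|^2. \tag{3.5}$$
By (3.4), the objective of (3.1), as a function of $\mu=\lambda+d$, differs by a constant from
$$\Psi(\mu):=\tfrac12\|U^{1/2}A^T(\mu-\lambda^*)\|^2+\pi(\mu)+\tfrac\vartheta2\|\mu-\lambda\|^2.$$

For the moment, let $\lambda^+=\lambda+d$ minimize $\Psi$ over all of $\mathbb R^m$. The first two terms of $\Psi$ vanish on $\Lambda_E$, so
$$\|d\|\le\operatorname{dist}(\lambda,\Lambda_E)\le\|\lambda-\lambda^*\|. \tag{3.6}$$
With $v=A^T(\lambda^+-\lambda^*)$, the optimality condition is
$$-AUv-\vartheta d\in\partial\pi(\lambda^+). \tag{3.7}$$
The left side has norm $O(\|\lambda-\lambda^*\|)$. By (2.1), the subgradients of $\pi$ at points outside $\mathcal Q$ are bounded away from zero. Hence $\lambda^+\in\mathcal Q\subseteq\mathcal Q_{\mathcal C}$, and $d$ is the solution of (3.1).

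The residual defining $\vartheta$ is $(2+\|A\|^2)$-Lipschitz and vanishes on $\Lambda$. Hoffman's bound [11], with (3.4) and (2.3), gives
$$\operatorname{dist}(\lambda,\Lambda_E)\le C\big(\operatorname{dist}(\lambda,\mathcal Q)+\|x(\lambda)-x^*\|\big)\le C\operatorname{dist}(\lambda,\Lambda).$$
With (3.6), this proves the first estimate. The second follows from
$$D(\lambda)-D^*=\Psi(\lambda)\ge\Psi(\lambda^+)+\tfrac12d^THd\quad\text{and}\quad\Psi\ge0.$$

The third estimate is a form of the uniform bound for scaled pseudoinverses [17], and we prove it directly. Let $J$ be the support of $\lambda^+$. Since $\lambda^+$ is close to $\lambda^*$, the set $J$ contains the support of $\lambda^*$. As $\lambda^+\in\mathcal Q$, the partial derivatives of $\pi$ indexed by $J$ vanish at $\lambda^+$. Thus (3.7) gives $(AUv)_J=-\vartheta d_J$.

Let $\mathcal S$ be the closed cone of vectors $p$ with $p_iv_i\ge0$ for all $i$ and $p_i=0$ whenever $v_i=0$. If $p\in\mathcal S$ and $(Ap)_J=0$, then $v^Tp=(\lambda^+-\lambda^*)^TAp=0$, and so $p=0$. By compactness, $\|p\|\le C\|(Ap)_J\|$ on $\mathcal S$. The constant is uniform because there are finitely many pairs $(J,\mathcal S)$. Taking $p=Uv$ completes the proof. □

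### 3.3 Convergence Analysis

We count finite termination as Q-quadratic convergence.

**Theorem 3.1** *Suppose (H) holds at $\lambda^*\in\Lambda$. For all $\lambda\notin\Lambda$ sufficiently close to $\lambda^*$, the unit step satisfies (3.2), and*
$$\operatorname{dist}(\lambda+d,\Lambda)\le C\operatorname{dist}(\lambda,\Lambda)^2. \tag{3.8}$$
*If some iterate of PSNA-DGASS is sufficiently close to $\lambda^*$, then the iterates converge Q-quadratically to a point of $\Lambda$.*

*Proof* Let $\mu$ be the projection of $\lambda^+$ onto $\Lambda_{F^*}$. Since $\lambda^+\in\mathcal Q$ and $U_{ii}=1$ on $F^*$, Hoffman's bound and (3.3) give $\|\lambda^+-\mu\|\le C\vartheta\|d\|$. The point $\mu$ is close to $\lambda^*$, so (H) implies $x(\mu)=x^*$. Hence $\mu\in\Lambda$, and (3.8) follows from (3.3).

Next apply (3.5) and (2.3) at $\lambda^+$:
$$D(\lambda^+)-D^*\le C\vartheta^2\|d\|^2\le C\vartheta\,d^THd.$$
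By (3.3), $D(\lambda)-D(\lambda^+)\ge(\frac12-C\vartheta)d^THd$. This gives (3.2) with $\alpha=1$ when $\vartheta$ is small. Later screening cannot exclude $\lambda^+$, because $\lambda^+\in\mathcal Q$.

Write $\epsilon_k=\operatorname{dist}(\lambda^k,\Lambda)$. Choose a radius $\epsilon$ such that, within distance $\epsilon$ of $\lambda^*$, we have $\|d^k\|\le C\epsilon_k$ and $\epsilon_{k+1}\le C\epsilon_k^2$, with $C\epsilon\le\frac12$. Suppose an iterate is within $\epsilon/(1+2C)$ of $\lambda^*$. By induction, all later iterates stay within $\epsilon$, and $\epsilon_k$ is at least halved at each step. The iterates therefore converge to some $\lambda^\infty\in\Lambda$, and
$$\|\lambda^{k+1}-\lambda^\infty\|\le2C\epsilon_{k+1}\le2C^2\|\lambda^k-\lambda^\infty\|^2.\qquad\square$$

**Proposition 3.1** *Suppose the rows of $A$ with $l_j<[Ax^*]_j<u_j$ span $\mathbb R^n$, and (H) fails at $\lambda^*$. Then there are $\gamma>0$ and points $\lambda\notin\Lambda$, arbitrarily close to $\lambda^*$, at which the step (3.1) with $\mathcal Q_{\mathcal C}=\mathbb R^m$ satisfies $\operatorname{dist}(\lambda+d,\Lambda)\ge\gamma\operatorname{dist}(\lambda,\Lambda)$.*

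*Proof* Let $\lambda^*+p\in\Lambda_{F^*}$ violate (H). Choose $p'$, supported on the inactive rows, with $\varsigma_ia_i^T(p+p')<0$ for all $i\in K$. Necessarily $p'\ne0$. For small $t>0$ put
$$\mu_t=\lambda^*+tp\in\Lambda_{F^*},\qquad \lambda_t=\mu_t+tp'\notin\mathcal Q.$$
At $\lambda_t$, the diagonal of $U$ is the indicator vector of $F^*$. By (2.1), $\partial\pi(\mu_t)$ contains every sufficiently short vector supported on the inactive rows, and in particular $\vartheta tp'$. Thus (3.7) shows that the step from $\lambda_t$ ends at $\mu_t$.

By (2.3), $\|A\|\operatorname{dist}(\mu_t,\Lambda)\ge t\max_{i\in K}\varsigma_ia_i^Tp$, and this maximum is positive. On the other hand, $\operatorname{dist}(\lambda_t,\Lambda)\le t\|p+p'\|$. □

**Theorem 3.2** *Fix any $A$ and $\mathcal X$. For almost every strictly feasible $(y,l,u)$, PSNA-DGASS converges Q-quadratically to a dual solution from every starting point.*

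*Proof* Strict feasibility gives $D(\lambda)\ge\gamma\|\lambda\|-P(x^0)$ for some $\gamma>0$. After the last change of $\mathcal Q_{\mathcal C}$, the objective values are bounded by a nonincreasing reference value. So the iterates are bounded and have an accumulation point $\lambda^*\in\Lambda$.

For almost all data, Proposition 2.1 and Lemma 2.2 give $K=\emptyset$ at every point of $\Lambda$. Then (H) holds at $\lambda^*$, and Theorem 3.1 applies. □

## 4 A Finite Proximal Newton Algorithm

We now treat all feasible instances. The method keeps the exact quadratic term of each coordinate whose bounds have been deleted. It controls the other coordinates through two scalar variables.

### 4.1 The Subproblem

Fix a working box $\mathcal Y$. Let $F$, $O$ and $T$ be the sets of coordinates with zero, one and two bounds in $\mathcal Y$, and put $N=O\cup T$. For $i\in O$, let $c_i$ be its bound.

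Given a *center* $z\in\mathcal Y$, let $J_j$ consist of $j$ indices of $O$ with the largest values of $|z_i-c_i|$. We use two sets of directions.

- $\mathcal R$ contains, for each $i\in O$, the vector $\pm e_i$ along which $\mathcal Y$ is unbounded.
- $\mathcal V$ contains $(c-z_i)e_i$ for each bound $c$ of $\mathcal Y$, where $i$ is its coordinate. It also contains the *tails* $t^j:=\sum_{i\in O\setminus J_j}(c_i-z_i)e_i$ for $0\le j\le|O|$.

There are at most $3n+1$ directions, and $z+\mathcal V\subseteq\mathcal Y$. With $g:=y+A^T\lambda-z$, the subproblem is
$$\begin{aligned}\min_{\lambda,\sigma,\tau}\quad&\psi(\lambda)+\lambda^TAz+\tfrac12\|g_F\|^2+\tfrac12\sigma^2+\tau\\ \text{s.t.}\quad&v^Tg\le\sigma\quad(v\in\mathcal R),\qquad v^Tg\le\|v\|\sigma+\tau\quad(v\in\mathcal V).\end{aligned} \tag{4.1}$$
It is always feasible, and $\tau\ge0$ because the last tail is zero. Its Hessian in $\lambda$ is $\sum_{i\in F}a_ia_i^T$, the part of the generalized Hessian at the solution that screening has certified.

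Suppose (4.1) has a minimizer, with multipliers $\alpha_v\ge0$ and optimal value $\nu$. Define
$$\hat x:=z+g_F+\sum_{v\in\mathcal R}\alpha_vv+\sum_{v\in\mathcal V}\alpha_vv,\qquad \kappa:=\tau+\tfrac12\sigma^2.$$

**Lemma 4.1** *We have $\sigma\ge0$, $\hat x\in\Omega_{\mathcal Y}$, $P(\hat x)\le P(z)-\nu$ and $r(\hat x,\lambda)^2\le2n\kappa$. Moreover, with $q=x^*-z$,*
$$0\le P(z)-P(x^*)-\nu\le g^Tq_N-\tfrac12\|q_N\|^2-\kappa\le(n-1)\kappa. \tag{4.2}$$

*Proof* Put $p=\hat x-z$. Stationarity in $\tau$, $\sigma$ and $\lambda$ gives
$$\sum_{v\in\mathcal V}\alpha_v=1,\qquad \sigma=\sum_{v\in\mathcal R}\alpha_v+\sum_{v\in\mathcal V}\alpha_v\|v\|\ge\|p_N\|,\qquad -A\hat x\in\partial\psi(\lambda).$$
The first relation implies $\hat x\in\mathcal Y$. The third implies $l\le A\hat x\le u$ and $\psi(\lambda)=-\lambda^TA\hat x$. Complementarity gives $g^Tp_N=\sigma^2+\tau$. Substituting $A^T\lambda=g+z-y$ and $p_F=g_F$, we find
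$$\nu=-(z-y)^Tp-\tfrac12\|p_F\|^2-\tfrac12\sigma^2\le P(z)-P(\hat x).$$

Now let $x\in\mathcal Y$ be arbitrary and put $q=x-z$. For $i\in N$, the vector $q_ie_i$ is a nonnegative multiple of a member of $\mathcal R$, or a multiple in $[0,1]$ of a member of $\mathcal V$. Hence
$$g_iq_i\le\sigma|q_i|+\tau\qquad(i\in N), \tag{4.3}$$
and so $g_iq_i-\frac12q_i^2\le\kappa$. It follows that
$$\begin{aligned}\psi(\lambda)+\lambda^TAx-P(x)+P(z)-\nu&=g^Tq-\tfrac12\|q\|^2-\tfrac12\|g_F\|^2-\kappa\\&\le g^Tq_N-\tfrac12\|q_N\|^2-\kappa\le(n-1)\kappa.\end{aligned}$$
Maximizing over $x\in\mathcal Y$ gives $D_{\mathcal Y}(\lambda)+P(\hat x)\le n\kappa$. Taking $x=x^*$, and using (1.3) and $P(x^*)\le P(\hat x)$, gives (4.2). □

### 4.2 Descent Steps

Let $z\in\Omega_{\mathcal Y}$. By (1.3), the objective of (4.1) is then at least $\tau+\frac12\sigma^2\ge0$. A feasible quadratic program that is bounded below attains its minimum [6]. So (4.1) has a minimizer, and $\nu\ge\kappa$.

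A *descent step* solves (4.1) at such a center, replaces $z$ by $\hat x$, and applies the gap test at $(\hat x,\lambda)$.

The rate in part (a) below is that of minimum-ratio canceling in linear programming [14]. The tails give the faster rate in part (b). Its proof borrows the comparison with the largest coordinates that is used in sparse recovery [16].

**Lemma 4.2** *Let $z\in\Omega_{\mathcal Y}$ and $\rho=\rho(z)$.*

*(a) We have $\rho(\hat x)^2\le(1-\frac1n)\rho^2$ and $r(\hat x,\lambda)\le\sqrt n\,\rho$.*

*(b) Let $s$ be the number of $i\in O$ with $|x_i^*-c_i|>\rho/n$, and put $k=n_2+s+1$. Then $\rho(\hat x)^2\le(1-\frac1{100k})\rho^2$.*

*Proof* By Lemma 4.1, $\rho(\hat x)^2\le\rho^2-2\nu$. By (4.2) and $\kappa\le\nu$, we have $\frac12\rho^2\le n\nu$. Also $r(\hat x,\lambda)^2\le2n\nu\le n\rho^2$. This proves (a).

For (b), let $S$ be the set of those $s$ indices and put $q=x^*-z$, so that $\|q\|\le\rho$. Write $c=\sum_{i\in O}c_ie_i$. By the choice of $J_s$,
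$$\|t^s\|\le\|(z-c)_{O\setminus S}\|\le\|q\|+\|(x^*-c)_{O\setminus S}\|\le2\rho.$$
Decompose
$$q_N=q_{T\cup J_s}+t^s+p,\qquad p:=(x^*-c)_{O\setminus J_s}.$$
The vector $p$ is a nonnegative combination of members of $\mathcal R$, and $\|p\|\le\|q\|+\|t^s\|\le3\rho$. Splitting its entries between $S$ and the complement of $S$ gives $\|p\|_1\le(3\sqrt s+1)\rho$. By (4.3) and the constraints of (4.1),
$$\begin{aligned}g^Tq_N&\le k\tau+\sigma\big(\|q_{T\cup J_s}\|_1+\|t^s\|+\|p\|_1\big)\\&\le k\tau+(4\sqrt{k-1}+3)\rho\sigma\le k\tau+5\sqrt k\,\rho\sigma\le50k\kappa+\tfrac14\rho^2.\end{aligned}$$
Now (4.2) gives $\frac14\rho^2\le\nu+(50k-1)\kappa\le50k\nu$, which proves (b). □

### 4.3 Probe Steps

The positive slacks may have very different sizes, so linear convergence alone does not give a bound in terms of $n$. Probe steps pass over the scales at which no slack occurs.

For each coordinate with two bounds in $\mathcal X$, let $\bar c_i$ be the midpoint and $\omega_i$ the half-width of its interval. We keep a real parameter $h_i$ for each such coordinate. A *probe* solves (4.1) at the center
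$$z_i=y_i\ \ (i\in F),\qquad z_i=c_i\ \ (i\in O),\qquad z_i=\bar c_i+\omega_i\frac{h_i}{1+|h_i|}\ \ (i\in T). \tag{4.4}$$

This center may violate the rows, and (4.1) may have no minimizer. In that case its objective decreases linearly along a feasible ray [6]. The direction $(\lambda,0,\tau)$ of the ray satisfies
$$\begin{gathered}(A^T\lambda)_F=0,\qquad v^TA^T\lambda\le0\ \ (v\in\mathcal R),\qquad v^TA^T\lambda\le\tau\ \ (v\in\mathcal V),\\ \psi(\lambda)+\lambda^TAz+\tau<0.\end{gathered} \tag{4.5}$$
Solving (4.1) means finding a minimizer with multipliers or, if none exists, such a ray.

Define a vector $\tilde g$ supported on $T$. For a minimizer, put $\tilde g_i=\operatorname{sign}(g_i)\max\{|g_i|-\sigma,0\}$. For a ray, put $\tilde g_i=a_i^T\lambda$. A probe is *exact* if it has a minimizer with $\sigma=\tau=0$. It is *sound* if
$$\tau>0\quad\text{and}\quad\tilde g^T(x^*-z)\ge\tau/2.$$

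**Lemma 4.3** *An exact probe gives $\hat x=x^*$ and $\lambda\in\Lambda$. Every probe satisfies*
$$\omega_i|\tilde g_i|\le\tau(1+|h_i|)\qquad(i\in T). \tag{4.6}$$
*A probe that is not exact is sound in each of the following cases:*

*(a) it returns a ray;*

*(b) it returns a minimizer with $\tau\ge n\sigma^2$;*

*(c) it returns a minimizer with $\sigma>0$, and every bound of $\mathcal Y$ has slack less than $\sigma/(2n)$.*

*Proof* The first claim follows from Lemmas 4.1 and 2.1.

Let $i\in T$ with $\tilde g_i\ne0$, and let $c$ be the bound toward which $\tilde g_i$ points. The constraint for $(c-z_i)e_i$ gives $|\tilde g_i|\,|c-z_i|\le\tau$. Since $|c-z_i|\ge\omega_i/(1+|h_i|)$, we obtain (4.6).

Put $q=x^*-z$. By (4.6), $\tau=0$ forces $\tilde g=0$. Thus the strict inequality $\tilde g^Tq>\tau$ implies soundness. Note also that $q_O$ is a nonnegative combination of members of $\mathcal R$.

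In case (a), relations (4.5) and (1.3) give
$$\tilde g^Tq\ge\lambda^TAq\ge-\psi(\lambda)-\lambda^TAz>\tau.$$

For a minimizer we have $(g_i-\tilde g_i)q_i\le\sigma|q_i|$ for all $i\in N$. Hence (4.2) gives
$$\tilde g^Tq\ge\tau+\tfrac12\sigma^2+\tfrac12\|q_N\|^2-\sigma\|q_N\|_1. \tag{4.7}$$
The last two terms sum to at least $-n\sigma^2/2$. In case (b), $\tau>0$ because the probe is not exact, and so the probe is sound.

In case (c), each $|q_i|$ with $i\in N$ is at most the slack of some bound of $\mathcal Y$ on coordinate $i$. So $\|q_N\|_1<\sigma/2$, and (4.7) gives $\tilde g^Tq>\tau$. □

### 4.4 The Algorithm

A sound probe gives a direction in which to move $h$. Soundness in case (c) can be checked only afterwards, by descent steps. The updates of $h$ therefore remain provisional until that check is complete.

**Algorithm 1** Set $\mathcal Y=\mathcal X$, $h=0$ and $L=(n_2+1)\lceil\log_2 2n\rceil$. The incumbent $x$ is initially undefined. Repeat the following *round*.

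1. Set $h'=h$ and $\beta=\infty$.
2. Do the following at most $L$ times.
   - Run a probe with parameter $h'$. If it is exact, return $(\hat x,\lambda)$.
   - If it has a minimizer, replace $x$ by $\hat x$ when $x$ is undefined or $P(\hat x)<P(x)$. If the minimizer has $\tau<n\sigma^2$, set $\beta=\min\{\beta,\sigma\}$.
   - If $\tau=0$, go to Step 3.
   - Add $\omega_i\tilde g_i/(8n_2\tau)$ to $h_i'$ for each $i\in T$. If now $|h_i'|\ge2n_2^2$ for some $i\in T$, go to Step 3.
3. If $\beta<\infty$, apply descent steps to $x$ until one of them deletes a bound or has $r(\hat x,\lambda)\le\beta/(5n)$.
4. If Step 3 deleted no bound, *accept* the updates by setting $h=h'$. In that case, for each $i\in T$ with $|h_i|\ge2n_2^2$, delete the lower bound if $h_i>0$ and the upper bound otherwise.

If $T=\emptyset$, a probe has $\mathcal V=\{0\}$ and $\tilde g=0$. It cannot return a ray, by Lemma 4.3(a), and its minimizer has $\tau=0$. So the update in Step 2 is reached only when $n_2\ge1$.

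### 4.5 Termination Analysis

The next proof is a potential argument of the kind used for perceptron-type updates [9].

**Lemma 4.4** *The box $\mathcal Y$ is always a working box, and Algorithm 1 stops within $66n+1$ rounds.*

*Proof* We argue by induction over the rounds. Suppose a round starts with a working box. Step 3 is finite by Lemma 4.2(a), and its deletions are safe by Lemma 2.1.

If Step 3 deletes nothing, every probe of the round is sound. For $\beta=\infty$ this follows from Lemma 4.3(a) and (b). For $\beta<\infty$, all bounds of $\mathcal Y$ have slack at most $2\beta/(5n)<\beta/(2n)$, so Lemma 4.3(c) covers the remaining probes. Thus $h$ is obtained from zero by updates that come from sound probes only.

Assume $n_2\ge1$, since otherwise there are no updates. For the $n_2$ coordinates with two bounds in $\mathcal X$, put $\zeta_i=(x_i^*-\bar c_i)/\omega_i\in[-1,1]$ and define
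$$\Phi(h):=\sum_i\big(\phi(h_i)-h_i\zeta_i\big),\qquad \phi(t):=|t|-\ln(1+|t|).$$
We have $\phi'(t)=t/(1+|t|)$ and $\phi''(t)=(1+|t|)^{-2}$. For $i\in T$, the $i$th partial derivative of $\Phi$ is therefore $(z_i-x_i^*)/\omega_i$.

Consider an update from a sound probe. The first-order change in $\Phi$ is at most $-1/(16n_2)$. By (4.6), coordinate $i$ changes by at most $(1+|h_i|)/(8n_2)$, so $\phi''\le4(1+|h_i|)^{-2}$ along the step. The Taylor remainder is then at most $2n_2/(8n_2)^2=1/(32n_2)$. Hence $\Phi$ decreases by at least $1/(32n_2)$.

A coordinate is updated only while $|h_i|<2n_2^2$. Consequently $1+|h_i|\le\frac98(1+2n_2^2)\le4n_2^2$ at all times. Since $\Phi(0)=0$, after $M$ accepted updates we have
$$\sum_i(|h_i|-h_i\zeta_i)+\frac M{32n_2}\le2n_2\ln(2n_2). \tag{4.8}$$
Every summand is nonnegative. If a bound deleted in Step 4 had zero slack, its summand would be $2|h_i|\ge4n_2^2$, contradicting (4.8). So Step 4 is safe, and the induction is complete.

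At most $2n$ rounds delete a bound. In any other round except the last, all probes are sound, so neither early exit from Step 2 occurs and $L$ updates are accepted. By (4.8), $M\le64n_2^2\ln(2n_2)$. There are thus at most $64n_2$ such rounds, and none if $n_2=0$. □

**Theorem 4.1** *For every feasible instance of (1.1), Algorithm 1 returns $x^*$ and a point of $\Lambda$ after solving $O((n_2+1)\,n\log2n)$ subproblems (4.1). The implied constant is absolute.*

*Proof* The output is correct by Lemmas 4.3 and 4.4, and there are at most $(66n+1)L$ probes. It remains to count descent steps. Call a descent step *ordinary* if it is not the last one of its round. At most $66n+1$ descent steps are not ordinary.

First we bound the number of scales visited. Consider a round with $\beta<\infty$. One of its probes had $\sigma=\beta$ and $\tau<n\beta^2$. By Lemma 4.1, Step 3 starts with
$$\rho(x)^2\le n(2n+1)\beta^2\le4n^2\beta^2.$$
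An ordinary step has $r(\hat x,\lambda)>\beta/(5n)$. By Lemma 4.2(a), its center $z$ satisfies
$$\frac{\beta}{5n^{3/2}}<\rho(z)\le2n\beta.$$
Say that the step has *level* $j\in\mathbb Z$ if $2^{j-1}<\rho(z)\le2^j$. The ordinary steps of one round occupy $O(\log2n)$ levels. Hence the set $\mathcal J$ of all occupied levels has size $O(n\log2n)$.

Next we bound the number of steps at one level. An ordinary step deletes no bound. By Lemmas 2.1 and 4.2(a), all bounds of $\mathcal Y$ then have slack at most $2\sqrt n\,\rho(z)$. At level $j$, the number $s$ in Lemma 4.2(b) is therefore at most
$$s_j:=\#\big\{\text{bounds of }\mathcal X\text{ with slack in }\big(2^{j-1}/n,\ 2^{j+1}\sqrt n\,\big]\big\}.$$
Each bound is counted for $O(\log2n)$ values of $j$, so $\sum_js_j=O(n\log2n)$.

Put $k_j=n_2+s_j+1$. The quantity $\rho(x)^2$ never increases during the algorithm, and an ordinary step at level $j$ multiplies it by at most $1-1/(100k_j)$. Since $e^{-1.4}<1/4$, there are at most $140k_j$ such steps. The total number of ordinary steps is thus at most
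$$140\Big((n_2+1)|\mathcal J|+\sum_js_j\Big)=O\big((n_2+1)\,n\log2n\big).\qquad\square$$

If a feasible point is known, as assumed in [19], the factor $n_2+1$ can be traded for a logarithmic dependence on the widths of the box.

**Corollary 4.1** *Suppose $n_2\ge1$ and $x^0\in\Omega$ is given. Put $R=\|x^0-y\|$ and $\omega=\min_i\omega_i$. Then exact primal and dual solutions can be found with $O(n\log(2n+R/\omega))$ subproblems (4.1).*

*Proof* Since $\rho(x^0)\le R$, Lemma 4.2(a) shows that this many descent steps from $x^0$ give $r(\hat x,\lambda)<\omega$. The gap test then leaves at most one bound on each coordinate. Apply Theorem 4.1 to the resulting working box, for which $n_2=0$. By Lemma 2.1, the output solves (1.1) and its dual. □

**Remark 4.1** The number of variables in (4.1) does not depend on $n$. Clarkson's sampling method [2] therefore reduces (4.1) to an expected $O(m\log2n)$ problems that retain only $O(m^2)$ of its inequalities. Like (3.1), these have size independent of $n$. One first searches for a ray, which is a linear feasibility problem. If there is none, that search supplies $O(m)$ inequalities that keep every sampled problem bounded. Ties are broken by least norm.

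## 5 Conclusion

The positive definiteness assumption in [19, Theorem 4.2] can be replaced by the sign condition (H). As a result, PSNA-DGASS converges Q-quadratically from every starting point for every matrix and almost all strictly feasible data, including the case $m>n$. With the larger subproblem (4.1), every feasible instance is solved exactly in $O((n_2+1)n\log2n)$ subproblems.

The results assume exact subproblem solutions, and we have not tested Algorithm 1 numerically. We do not prove a dimension-only bound for PSNA-DGASS itself. Whether the factor $n_2+1$ in Theorem 4.1 can be removed remains open.
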